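# A SHORT PROOF THAT SIMPLEX CONSTRAINTS PRESERVE THE LANDSCAPE OF NON-NEGATIVE MATRIX FACTORIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Non-negative Matrix Factorization (NMF) becomes a problem on a compact set once the entries of its two factors are required to sum to a constant $C$. A structural theorem (Anonymous, 2027; Panageas et al., 2020) says that this is harmless when $C>2r(nm)^{1/4}\sqrt{\|V\|_F}$: the constraint creates no second-order stationary points (SOSPs), and it retains the value of every non-zero stationary point. We give a short, self-contained proof. a) *Simplicity*: the proof uses the rescaling symmetry of NMF and one estimate for a quadratic in one variable. It never computes an entry of the gradient or the Hessian. b) *Strength*: the same proof lowers the factor $2r$ to $2\sqrt r$, which we show is optimal for every $r$.

## 1 INTRODUCTION

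Given $V\in\mathbb R_+^{n\times m}$ and an integer $r\ge 1$, NMF is the problem

$$\min_{W\in\mathbb R_+^{n\times r},\ H\in\mathbb R_+^{r\times m}}F(W,H):=\|V-WH\|_F^2. \tag{NMF}$$

General guarantees for avoiding saddle points under constraints ask for a simplex domain (Panageas et al., 2019) or for Lipschitz derivatives (Lu et al., 2020), and (NMF) has neither. Anonymous (2027) therefore restricts the problem to a large simplex. The main theorem of that paper, its Theorem 1, compares the stationary points before and after the restriction.

### 1.1 Our Main Result: The Structural Theorem from Symmetry and One Estimate

The existing proof is a calculation with the second derivatives of $F$. This suggests a question:

*How much does the theorem need to know about the loss?*

**Earlier Proofs.** The only earlier proof we know is that of Anonymous (2027), which appears in essentially the same form in Panageas et al. (2020). It tabulates the Hessian and verifies a Hessian–vector identity entry by entry. It then carries out two separate norm estimates, one for each half of the theorem. Appendix A.1 compares the proofs and credits the ideas we reuse.

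**Results (Informal).**

- (Short Proof) It suffices to know that $F$ is invariant under rescaling, and how the loss varies along the ray through $WH$. See Theorem 1.
- (Optimal Constant) The resulting threshold is smaller by a factor of $\sqrt r$, and its constant cannot be lowered. See Theorem 2.

## 2 MAIN IDEA: ONLY BALANCED POINTS FEEL THE CONSTRAINT

Write $\sigma(\cdot)$ for the sum of all entries of a matrix or a pair of matrices. The restricted problem is

$$\min F(W,H)\quad\text{s.t.}\quad W,H\ge 0,\quad \sigma(W,H)=C. \tag{Simplex-NMF}$$

**The Role of Balance.** Call $(W,H)$ *balanced* if, for every $k$, column $k$ of $W$ and row $k$ of $H$ have the same sum. At an unbalanced point, rescaling a column against its row moves $\sigma$ up or down without changing $F$, so the constraint imposes nothing locally. At a balanced point, the direction $(W,-H)$ stays in the simplex and shrinks the whole product:

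$$(W+tW)(H-tH)=(1-t^2)\,WH.$$

When $C$ is large, a balanced product is too large and shrinking it lowers the loss. Hence no SOSP is balanced.

**Theorem 1.** *Let $C_*:=2\sqrt r\,(nm)^{1/4}\sqrt{\|V\|_F}$.*

1. ***Case 1:*** *Suppose $C>C_*$.*
   - ***(Part I)*** *Every SOSP of (Simplex-NMF) is an SOSP of (NMF).*
   - ***(Part II)*** *Every first-order stationary point (FOSP) of (NMF) other than $(0,0)$ can be rescaled to an FOSP of (Simplex-NMF) with the same product $WH$, and hence the same value. The same holds for SOSPs. The excluded point $(0,0)$ is a saddle whenever $V\neq0$.*
2. ***Case 2:*** *Smaller values of $C$ can create poor SOSPs. For any $n,m,r$, let $V$ be the all-ones matrix and let $0<C<2\sqrt{nm}$, so that $C<C_*$. Then (Simplex-NMF) has an SOSP of value $\big(1-\frac{C^2}{4nm}\big)^2\|V\|_F^2$ that is not even an FOSP of (NMF), although the optimal value of (NMF) is $0$.*

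**Remark 1.** The threshold in Anonymous (2027) is $\sqrt r\,C_*\ge C_*$, so Theorem 1 contains the original statement.

## 3 MOTIVATING EXAMPLE: A SEGMENT AND A FAMILY OF HYPERBOLAS

Take $n=m=r=1$ and $V=1$, the toy instance of Anonymous (2027). Then $F(x,y)=(1-xy)^2$ and $C_*=2$. The loss is constant along each curve $(tx,y/t)$, whose tangent at $(x,y)$ is $(x,-y)$. There are two kinds of points on the segment $x+y=C$.

- **Unbalanced, $x\ne y$.** The curve crosses the segment transversally. Every nearby point of the quadrant slides onto the segment at no cost, so the two problems agree locally.
- **Balanced, $x=y$.** The curve is tangent to the segment. With $p=C^2/4$, the loss at $\frac C2(1+t,1-t)$ is $(1-p+pt^2)^2$. Its second derivative at $t=0$ is $4p(1-p)$, which is negative exactly when $C>2$.

The general proof follows this picture.

## 4 FROM SYMMETRY TO STATIONARITY: PROOF OF CASE 1

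**Notation.** We view $z=(W,H)$ as a vector with coordinates $z_e$ and write $Q_z(d,d')=d^\top\nabla^2F(z)\,d'$. Let $a_k$ be the sum of column $k$ of $W$, and $b_k$ the sum of row $k$ of $H$. Thus $\sigma(z)=\sum_k(a_k+b_k)$ and $\sigma(WH)=\sum_k a_kb_k$. The loss along the ray through $WH$ is

$$\varphi(s):=\|V-sWH\|_F^2 .$$

**Stationary Points.** The following restates Definitions A.1–A.4 of Anonymous (2027).

**Definition 4.1.** *A point $z\ge0$ has* multiplier $c$ *if $\partial_eF(z)\ge c$ for all $e$, with equality wherever $z_e>0$. A direction $d$ is then* critical *if $d_e=0$ wherever $\partial_eF(z)>c$, and $d_e\ge0$ wherever $z_e=0$.*

- *An FOSP of (NMF) is a point with multiplier $0$. It is an SOSP if $Q_z(d,d)\ge0$ for all critical $d$.*
- *An FOSP of (Simplex-NMF) is a point with $\sigma(z)=C$ that has some multiplier. It is an SOSP if $Q_z(d,d)\ge0$ for all critical $d$ with $\sigma(d)=0$.*

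*A* saddle *is an FOSP that is not an SOSP.*

Criticality restricts only coordinates where $z_e=0$. So a vector that vanishes wherever $z$ does is critical, and adding any real multiple of it to a critical direction gives a critical direction.

**Rescalings.** For $D=\operatorname{diag}(t_1,\dots,t_r)$ with all $t_k>0$, let $T(W,H)=(WD,D^{-1}H)$. The map $T$ multiplies each coordinate by a positive number, and $F\circ T=F$. By the chain rule,

$$\nabla F(Tz)=T^{-1}\nabla F(z),\qquad Q_{Tz}(Td,Td)=Q_z(d,d). \tag{1}$$

Thus rescaling keeps the sign of every coordinate and every partial derivative, and it preserves the FOSPs and SOSPs of (NMF).

### 4.1 The Threshold, and Why No Stationary Value Is Lost

Both parts of Case 1 rest on one estimate.

**Lemma 4.2.** *If $W,H\ge0$ and $\varphi'(1)\le0$, then $2\sum_k\sqrt{a_kb_k}\le C_*$.*

*Proof.* The hypothesis reads $\|WH\|_F^2\le\langle V,WH\rangle$, which gives $\|WH\|_F\le\|V\|_F$. By Cauchy–Schwarz,

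$$\Big(\sum_k\sqrt{a_kb_k}\Big)^2\le r\sum_ka_kb_k=r\,\sigma(WH)\le r\sqrt{nm}\,\|WH\|_F\le \frac{C_*^2}{4}.\qquad\square$$

*Proof of Part II.* Let $z\ne0$ be an FOSP of (NMF). Since $\varphi(s)=F(sW,H)$,

$$\varphi'(1)=\sum_{i,k}W_{ik}\,\frac{\partial F(z)}{\partial W_{ik}}=0. \tag{2}$$

The function $\sigma(Tz)=\sum_k(t_ka_k+b_k/t_k)$ is continuous on the connected set $(0,\infty)^r$. It is unbounded above because $z\neq0$. Its infimum is $2\sum_k\sqrt{a_kb_k}$, also when some $a_k$ or $b_k$ vanish, and this is less than $C$ by Lemma 4.2. Hence $\sigma(Tz)=C$ for some $T$.

By (1), $Tz$ is an FOSP of (NMF), and an SOSP if $z$ is one. By Definition 4.1 with $c=0$, it has the same property for (Simplex-NMF).

At the origin, $F(tA,tB)=\|V-t^2AB\|_F^2$ for all $A,B$. So the gradient vanishes, and the all-ones direction is critical with curvature $-4r\,\sigma(V)$. This is negative when $V\ne0$. $\square$

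### 4.2 The Simplex Constraint Creates No SOSPs

*Proof of Part I.* Let $z=(W,H)$ be an SOSP of (Simplex-NMF) with multiplier $c$.

**The point is unbalanced.** Suppose $a_k=b_k$ for all $k$. Then $v=(W,-H)$ is critical and $\sigma(v)=0$. Since $F(z+tv)=\varphi(1-t^2)$,

$$0\le Q_z(v,v)=-2\varphi'(1).$$

Lemma 4.2 gives $C=2\sum_k\sqrt{a_kb_k}\le C_*$, a contradiction.

**First order.** Fix $k$ with $a_k\ne b_k$. Let $z(t)$ be the rescaling of $z$ that multiplies column $k$ of $W$ by $t$ and divides row $k$ of $H$ by $t$. Its tangent $u=z'(1)$ vanishes wherever $z$ does, and $\sigma(u)=a_k-b_k\ne0$. As $F(z(t))$ is constant,

$$0=\langle\nabla F(z),u\rangle=c\,\sigma(u).$$

So $c=0$, and $z$ is an FOSP of (NMF).

**Second order.** Let $d$ be any critical direction. Wherever $d_e\ne0$ we have $\partial_eF(z)=0$, and hence $\partial_eF(z(t))=0$ for all $t>0$ by (1). Differentiating $\langle\nabla F(z(t)),d\rangle=0$ at $t=1$ gives $Q_z(u,d)=0$. Since $u$ is itself critical, also $Q_z(u,u)=0$.

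The direction $d'=d-\frac{\sigma(d)}{\sigma(u)}\,u$ is critical and has $\sigma(d')=0$. Therefore

$$Q_z(d,d)=Q_z(d',d')\ge0,$$

and $z$ is an SOSP of (NMF). $\square$

## 5 COMPLETING THE THEOREM: A SMALL SIMPLEX CREATES POOR SOSPS

We first recall why a minimizer $z$ of (Simplex-NMF) is an SOSP of it. Mass can be moved from a positive coordinate to any other coordinate, so $c=\min_e\partial_eF(z)$ is a multiplier. If $d$ is critical and $\sigma(d)=0$, then $z+td$ is feasible for small $t>0$ and $\langle\nabla F(z),d\rangle=c\,\sigma(d)=0$. Minimality then forces $Q_z(d,d)\ge0$.

*Proof of Case 2.* Put $\theta=C^2/(4nm)\in(0,1)$. Every feasible point satisfies $\sigma(WH)\le\sigma(W)\sigma(H)\le C^2/4=\theta nm$. By Cauchy–Schwarz,

$$F(W,H)\ge\frac{\sigma(V-WH)^2}{nm}\ge(1-\theta)^2nm.$$

Fill the first column of $W$ with $C/(2n)$, the first row of $H$ with $C/(2m)$, and all other entries with $0$. This point is feasible and has $WH=\theta V$. It attains the bound, so it is an SOSP of (Simplex-NMF). But $\varphi'(1)=-2\theta(1-\theta)nm\ne0$, so by (2) it is not an FOSP of (NMF). Finally, $F(W/\theta,H)=0$. $\square$

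This completes the proof of Theorem 1. Any guarantee of convergence to exact SOSPs of (Simplex-NMF) therefore transfers to (NMF) for all $C>C_*$.

Remark 2 of Anonymous (2027) notes that the original threshold need not be sharp. The following complement, proved in Appendix A.2, identifies the best constant.

**Theorem 2.** *For every $r\ge1$ and $0<\kappa<2\sqrt r$, there are $n,m$, a matrix $V\in\mathbb R_+^{n\times m}$ and a constant $C>\kappa\,(nm)^{1/4}\sqrt{\|V\|_F}$ for which the conclusions of Part I and Part II both fail.*

## CONCLUSION

Rescaling makes the simplex constraint locally irrelevant at every unbalanced point. One estimate shows both that SOSPs on a large simplex are unbalanced and that every non-zero stationary point can be rescaled onto that simplex. These facts prove the structural theorem with the optimal constant $2\sqrt r$. Like the original, the theorem concerns exact stationary points.

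## A APPENDIX

### A.1 Relation to Earlier Work

**Ideas We Reuse.** The problem (Simplex-NMF) and the theorem are due to Panageas et al. (2020) and Anonymous (2027). So are three ideas in the proof: reaching the simplex by rescaling and continuity, testing curvature along a rescaling tangent, and using such a tangent to correct the sum of a direction.

The inequality $\|WH\|_F\le\|V\|_F$ at FOSPs follows from Theorem 3.3 of Ho et al. (2011), and the first line of the proof of Lemma 4.2 is a one-sided form of their argument.

Differentiating a symmetry to find null directions of the Hessian is classical; see Li et al. (2019, Theorem 2) and Kunin et al. (2021). At a constrained FOSP the gradient need not vanish, so we apply that argument only to the partial derivatives that do.

**Steps We Remove.** The numbering on the left is that of Anonymous (2027).

| Earlier proof | This proof |
|---|---|
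| Formulas for all gradient and Hessian entries (Eqs. 6–7) | Not needed |
| Double-sum computation (Claim 4.4) | $F(z(t))$ is constant |
| Entrywise Hessian–vector identity (Lemma A.7) | A zero partial derivative stays zero under rescaling |
| Choice of the heaviest component, expansion of its curvature, and a rank-one norm estimate (Lemma 4.5) | $F(z+tv)=\varphi(1-t^2)$, then Lemma 4.2 |
| Explicit balancing, a second norm estimate, and a cited bound (Lemma 4.3) | Lemma 4.2 again |

The main change is to shrink all $r$ components together. The product then stays on one ray, so Part I reduces to the same inequality as Part II. Treating the components together also saves the factor $\sqrt r$.

### A.2 Proof of Theorem 2

We plant an identity block to pin down the exact factorizations, as in the separability condition of Donoho & Stodden (2003). We also use Sard's theorem (Sard, 1942): the critical values of a $C^\infty$ function $\mathbb R^p\to\mathbb R$ form a set of Lebesgue measure zero.

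**The instance.** Let $U$ consist of $I_r$ stacked on the $N\times r$ all-ones matrix. Put $V=UU^\top$, so that $n=m=N+r$. The entries of $V$ are at most $r$, so $\|V\|_F\le rn$. For large $N$,

$$C':=\kappa\,(nm)^{1/4}\sqrt{\|V\|_F}\le\kappa\sqrt r\,(N+r)<2r(N+1)=:C_1 .$$

The exact factorization $(U,U^\top)$ has sum $C_1$.

**No exact factorization has a smaller sum.** Suppose $W,H\ge0$ and $WH=V$. Let $A$ be the first $r$ rows of $W$, and $B$ the first $r$ columns of $H$. Then $AB=I_r$, $WB=U$ and $AH=U^\top$. It follows that $BA=I_r$, $W=UA$ and $H=BU^\top$. Each column of $U$ sums to $N+1$, so

$$a_kb_k=(N+1)^2\Big(\sum_iA_{ik}\Big)\Big(\sum_jB_{kj}\Big)\ge(N+1)^2(BA)_{kk}=(N+1)^2 .$$

Hence $\sigma(W,H)\ge2\sum_k\sqrt{a_kb_k}\ge C_1$. Part II thus fails for every $C\in(C',C_1)$, because the value $0$ is lost.

**Part I fails for one of these $C$.** Let $g(C)$ be the optimal value of (Simplex-NMF). It is the minimum of $F(Cx)$ over the compact unit simplex, so $g$ is continuous. Since $g(C')>0=g(C_1)$, the image $g\big((C',C_1)\big)$ contains the interval $(0,g(C'))$.

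Each FOSP of (NMF) is an ordinary critical point of $F$ restricted to the coordinate subspace given by its support. There are finitely many such subspaces, so by Sard's theorem the values of FOSPs form a null set. Choose $C\in(C',C_1)$ with $g(C)$ outside this set. A minimizer of (Simplex-NMF) is then an SOSP of that problem, by Section 5, but is not an FOSP of (NMF). $\square$
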